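# SOLUTION SETS THAT FORCE STRONG CONVERGENCE OF THE PROXIMAL POINT METHOD IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, and fix a bounded sequence of positive proximal parameters. Suppose first that the affine hull of $S$ has finite algebraic codimension. We show that the proximal point method with summable errors then converges strongly for every infinite family of pseudo-monotone equilibrium problems which has common solution set $S$ and satisfies a closedness condition in the norm topology. If the codimension is infinite, we construct, for each $z\in S$, a Lipschitz convex function whose set of minimizers is exactly $S$ and which has an exact proximal sequence converging weakly, but not strongly, to $z$. No weak continuity of the duality mapping is assumed. Its place is taken by a transfinite stabilization lemma for spreading models. Both results hold for every Bregman kernel on a reflexive space whose gradient is a bijection which, together with its inverse, is uniformly continuous on bounded sets.

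*2020 Mathematics Subject Classification.* 90C25, 47J25, 46B06.

*Key words and phrases.* equilibrium problem, proximal point method, pseudo-monotone bifunction, spreading model, strong convergence.

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $h:E\to\mathbb R$ be convex and differentiable, and put $J=\nabla h$. Our standing assumption is the following.

**(H)** $J:E\to E^*$ is a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets.

The main example is $h=\frac12\|\cdot\|^2$ on a uniformly convex and uniformly smooth space. There $J$ is the duality mapping.

For a closed convex set $K\subset E$ and a bifunction $f:K\times K\to\mathbb R$, write $S(f;K)$ for the set of $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. We call $f$ *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. To find a point of $S=\bigcap_kS(f_k;K)$, Khatibzadeh and Mohebbi [14] use the iteration

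$$f_k(x^k,y)+\lambda_{k-1}\langle y-x^k,Jx^k-Jx^{k-1}\rangle\ge-\varepsilon_{k-1},\qquad\forall y\in K. \tag{1.1}$$

Here $x^0\in E$, $x^k\in K$ for $k\ge1$, the $\lambda_k$ are positive and bounded, $\varepsilon_k\ge0$, and $\sum\varepsilon_k/\lambda_k<\infty$. The case of one bifunction is due to Iusem and Nasri [13]. When $K=E$, $\varepsilon_k=0$ and $f_k(x,y)=g(y)-g(x)$ with $g$ convex, (1.1) defines a *proximal sequence for $g$*:

$$\lambda_{k-1}(Jx^{k-1}-Jx^k)\in\partial g(x^k). \tag{1.2}$$

Rockafellar [17] asked whether the proximal point method converges strongly in Hilbert spaces. Güler [11], building on Baillon [4], showed that it need not. Further counterexamples in Hilbert spaces appear in [6, 12] and, recently, in [7, 10].

In the positive direction, a Fejér monotone sequence in a Hilbert space converges strongly if the target set has an interior point (Raĭk, see [2, Remark 2.16], and Moreau [15]). It converges weakly if the affine hull of that set is dense [2, Corollary 2.6]. Codimension one in finite dimensions is treated in [5]. Theorem 4.1 of [14] extends the interior condition to (1.1) in Banach spaces.

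We determine which sets $S$ can replace the sets with nonempty interior in that theorem. Under (H), we obtain the following.

a) Strong convergence holds if $\operatorname{span}(S-S)$ has finite codimension, the $f_k$ are pseudo-monotone, and the closedness condition (C) of Section 2 holds (Theorem 3.1). The span is algebraic: no closure is taken.

b) Every other nonempty closed convex set is *exactly* the set of minimizers of a Lipschitz convex function with a proximal sequence that does not converge strongly (Theorem 6.4).

c) In b), the weak limit in $S$ and the parameters can be prescribed, provided that $\sum1/\lambda_k=\infty$. Constant parameters are allowed.

The main contribution is b) and c) for nonlinear $J$. The classical examples move along arcs joining consecutive vectors of an orthonormal sequence, and all these arcs have the same weak limit. This fails when $J^{-1}$ is not weakly continuous. For a weakly null sequence $\{\eta_n\}$, the weak limit of $J^{-1}(v+s\eta_n+t\eta_{n+1})$ may vary with $(s,t)$ and leave $S$. One cannot compensate by varying $v$, because $\{Jx^k\}$ must converge weakly whenever $\operatorname{span}(S-S)$ is dense. Nor can one rely on passing to a subspace, since a Lipschitz function need not be almost constant on the sphere of any infinite dimensional subspace [16]. Lemma 5.2 shows that stabilization is nevertheless possible along a path.

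That lemma uses the spreading models of Brunel and Sucheston [9], a hierarchy modelled on the repeated averages of [3], and an uncountability argument in the spirit of Bourgain [8]. The use of planar arcs goes back to [4, 12]. The interpolation by a maximum of affine functions is in the spirit of Afriat [1].

Section 2 fixes the notation, and Section 3 proves a). Section 4 constructs proximal sequences which follow a given polygon. Section 5 contains the stabilization lemma, and Section 6 proves b) and c). Section 7 gives an example in $L^p$.

## 2. Preliminaries

Put $D(x,y)=h(x)-h(y)-\langle x-y,Jy\rangle$. Then

$$D(s,y)-D(s,x)-D(x,y)=\langle x-s,Jy-Jx\rangle. \tag{2.1}$$

By (H), $\nabla h^*=J^{-1}$, and both $h$ and $h^*$ are bounded on bounded sets. Hence both grow faster than linearly.

Given $S\subset E$ and $z\in S$, we write, for $\xi\in E^*$,

$$G(\xi)=D(z,J^{-1}\xi),\qquad X(\xi)=J^{-1}\xi-z,\qquad \sigma(\xi)=\sup_{s\in S}\langle s-z,\xi\rangle\in[0,\infty].$$

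Thus $G=h^*-\langle z,\cdot\rangle+h(z)$ is nonnegative, convex and coercive, $\nabla G=X$, and $\sigma$ is sublinear.

On each bounded set, $X$ has a continuous modulus of continuity $\omega$, and

$$\gamma(\|d\|)\le G(\xi+d)-G(\xi)-\langle X(\xi),d\rangle\le\|d\|\,\omega(\|d\|), \tag{2.2}$$

where $\gamma$ is continuous, nondecreasing, and positive on $(0,\infty)$. To check the lower bound, note that the middle term is $D(x,y)$ with $Jx=\xi$ and $Jy=\xi+d$. For $\|e\|=1$ and $0\le t\le1$,
$$0\le D(x+te,y)\le D(x,y)-t\langle e,d\rangle+t\,\omega_J(t),$$
where $\omega_J$ is a modulus of continuity of $J$. So we may take $\gamma(r)=\sup_{0\le t\le1}t(r-\omega_J(t))$.

For a family $\{f_k\}$ with common solution set $S$, we consider the following condition.

**(C)** If $k_1<k_2<\cdots$, $z^n\in K$, $z^n\to\bar z$ in norm, and $\liminf_nf_{k_n}(z^n,y)\ge0$ for all $y\in K$, then $\bar z\in S$.

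It follows from condition (3.1) of [14], which concerns weakly convergent sequences. When $f_k\equiv f$, it holds as soon as each $f(\cdot,y)$ is upper semicontinuous.

## 3. Strong convergence

**Theorem 3.1.** *Assume* (H). *Let $\{f_k\}$ be pseudo-monotone bifunctions satisfying* (C). *Suppose that $S=\bigcap_kS(f_k;K)$ is nonempty and that $\operatorname{span}(S-S)$ has finite codimension. Then every sequence satisfying* (1.1) *converges strongly to a point of $S$.*

*Proof.* Put $d_k=Jx^{k-1}-Jx^k$ and take $s\in S$. Pseudo-monotonicity gives $f_k(x^k,s)\le0$. By (1.1) and (2.1),
$$-\frac{\varepsilon_{k-1}}{\lambda_{k-1}}\le\langle x^k-s,d_k\rangle=D(s,x^{k-1})-D(s,x^k)-D(x^k,x^{k-1}).$$
Therefore $D(s,x^k)$ converges, $\{x^k\}$ and $\{Jx^k\}$ are bounded, and $D(x^k,x^{k-1})\to0$. By (2.2), $d_k\to0$.

The numbers $\langle x^k-s,d_k\rangle$ have summable negative parts, and their partial sums are bounded above. So they are absolutely summable. Subtracting the series for two points of $S$, we see that
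$$V=\Big\{y\in E:\sum_k|\langle y,d_k\rangle|<\infty\Big\}$$
contains $S-S$. Hence $V$ has a finite dimensional algebraic complement $F$.

The space $V$ is complete for the norm $\|y\|+\sum_k|\langle y,d_k\rangle|$. By the open mapping theorem, applied to $V\oplus F\to E$, the space $V$ is closed and $y\mapsto(\langle y,d_k\rangle)_k$ is a bounded operator from $V$ to $\ell^1$. This operator is compact, because $V$ is reflexive and weakly convergent sequences in $\ell^1$ converge in norm. Consequently
$$\sup\Big\{\sum_{k>n}|\langle y,d_k\rangle|:y\in V,\ \|y\|\le1\Big\}\to0.$$
Thus $\{Jx^k\}$ converges in $E^*/V^\perp$. As $V^\perp$ is finite dimensional, $\{Jx^k\}$ is relatively compact, and some subsequence $x^{k_n}$ converges in norm to a point $\bar x$.

Since $\lambda_{k-1}d_k\to0$ and $\varepsilon_k\to0$, (1.1) and (C) give $\bar x\in S$. Then $D(\bar x,x^k)$ converges, and its limit is $0$. By (2.2) and (H), $x^k\to\bar x$. □

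## 4. Proximal sequences along polygons

In Sections 4–6, $S$ is closed and convex and $z\in S$ is fixed.

A *marked polygon* consists of vertices $\xi_0,\xi_1,\dots$, with sides $a_j=\xi_{j-1}-\xi_j\ne0$, and of a mark $\zeta_j$ in each open segment $(\xi_{j-1},\xi_j)$. We associate with it the parallelograms
$$\Pi_j=\{\xi_j+s(\zeta_j-\xi_j)+t(\zeta_{j+1}-\xi_j):0\le s,t\le1\},\qquad j\ge1.$$
For a marked polygon in $E^*$, put $u_j(\xi)=\langle X(\xi),a_j\rangle$. This function decreases strictly along every line of direction $-a_j$. We call the polygon *admissible* if $\Pi=\bigcup_j\Pi_j$ is bounded and, for all $j\geq1$,

(P1) $\ \max_{[\xi_j,\zeta_{j+1}]}u_j<u_j(\zeta_j)$;

(P2) $\ \sup_{l>j}\max_{\Pi_l}u_j<u_j(\xi_j)$;

(P3) $\ \sigma(a_j)<u_j(\xi_j)$.

These conditions do not change if $a_j$ is replaced by a positive multiple.

**Proposition 4.1.** *Suppose that an admissible polygon satisfies $X(\xi'_j)\rightharpoonup0$ for every choice of $\xi'_j\in\Pi_j$. Let $\lambda_k>0$ and $\sum1/\lambda_k=\infty$. Then there are a Lipschitz convex function $g$ with $\operatorname{Argmin}g=S$, a proximal sequence $\{x^k\}$ for $g$, and integers $0=k_1<k_2<\cdots$ such that $Jx^k\in\Pi_j$ for $k_j\le k\le k_{j+1}$.*

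*Proof.* Put $s_k=1/\lambda_k$. We construct functions $L_j=\mu_ju_j+\beta_j$ with $\mu_j>0$, together with the sequence, so that $Jx^{k_j}=\zeta_j$. Note that $\ell_j=L_j\circ J$ is affine on $E$, with gradient $\mu_ja_j$. Start with $\mu_1=1/\|a_1\|$, $\beta_1=0$ and $Jx^0=\zeta_1$.

*Step 1: from $\zeta_j$ to $\zeta_{j+1}$.* Write $\zeta_j-\xi_j=\Theta\mu_ja_j$ and $\xi_j-\zeta_{j+1}=ta_{j+1}$. For a large integer $k_{j+1}$ and a number $c$ to be chosen, set
$$T=\sum_{k_j\le k<k_{j+1}}s_k,\qquad\mu_{j+1}=\frac t{T-\Theta},\qquad\beta_{j+1}=\beta_j+\mu_jc.$$
Below, $o(1)$ refers to $k_{j+1}\to\infty$. We have $\mu_{j+1}=o(1)$, so that
$$L_j-L_{j+1}=\mu_j(u_j-c)+o(1)\quad\text{uniformly on }\Pi\text{ and in }c.$$

Let $a(\theta)=\theta\mu_ja_j+(1-\theta)\mu_{j+1}a_{j+1}$. For $k_j\le k<k_{j+1}$ define $Jx^{k+1}=Jx^k-s_ka(\theta_k)$, where $\theta_k$ minimizes
$$\theta\mapsto G(Jx^k-s_ka(\theta))+s_k\mu_jc\,\theta\qquad\text{on }[0,1].$$
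This function is strictly convex, since $\mu_ja_j\ne\mu_{j+1}a_{j+1}$. Its derivative at $\theta_k$ is $s_k(\ell_{j+1}-\ell_j)(x^{k+1})$. So, at $x^{k+1}$, we have $\ell_j\ge\ell_{j+1}$ if $\theta_k>0$, and $\ell_j\le\ell_{j+1}$ if $\theta_k<1$. These are therefore proximal steps for $\max\{\ell_j,\ell_{j+1}\}$.

The sum $\sum s_k\theta_k$ depends continuously on $c$. It equals $0$ for large $c$ and $T$ for very negative $c$. Choose $c$ so that it equals $\Theta$. Then the points $Jx^k$ stay in $\Pi_j$, and the last of them is exactly $\zeta_{j+1}$.

We now estimate $c$. The last step with $\theta_k>0$ ends on $[\xi_j,\zeta_{j+1}]$, whence
$$c\le\max_{[\xi_j,\zeta_{j+1}]}u_j+o(1).$$
Next fix $k'$, independent of $k_{j+1}$, with $\sum_{k_j\le k<k'}s_k>\Theta$. Some step with $k<k'$ has $\theta_k<1$. It ends within $o(1)$ of the segment $[\zeta_j,\xi_j]$, on which $u_j\ge u_j(\xi_j)$. Hence $c\ge u_j(\xi_j)-o(1)$.

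By (P1)–(P3), a sufficiently large $k_{j+1}$ gives $\mu_{j+1}\|a_{j+1}\|\le1$ and

$$\sup_\Pi L_{j+1}<L_j(\zeta_j),\qquad L_j\le L_{j+1}\ \text{on}\ \bigcup_{l>j}\Pi_l,\qquad\beta_j\le\sup_S\ell_j<\beta_{j+1}. \tag{4.1}$$

*Step 2: a single function.* The numbers $L_j(\zeta_j)$ decrease strictly, the $\beta_j$ increase, and $\beta_j<L_j(\zeta_j)$. So $\beta=\lim\beta_j$ is smaller than every $L_j(\zeta_j)$. The function $g_0=\sup_j\ell_j-\beta$ is convex and $1$-Lipschitz, and $g_0\le0$ on $S$.

Let $k_j<k\le k_{j+1}$. Proximal steps do not increase the objective, so
$$\max\{\ell_j,\ell_{j+1}\}(x^k)\ge L_{j+1}(\zeta_{j+1}).$$
By (4.1), the right-hand side exceeds $\ell_i(x^k)$ for $i\ge j+2$, and $\ell_i(x^k)\le\ell_j(x^k)$ for $i\le j$. Hence $g_0(x^k)=\max\{\ell_j,\ell_{j+1}\}(x^k)-\beta>0$, and $\{x^k\}$ is a proximal sequence for $g_0$.

*Step 3: the set of minimizers.* Let $C_n$ be the closed convex hull of $S\cup\{x^k:k\ge n\}$. Since $x^k\rightharpoonup z\in S$, strict separation gives $\bigcap_nC_n=S$. Choose $0<\delta_n\le2^{-n}$ with $\delta_n\operatorname{dist}(x^k,C_n)\le2^{-n}g_0(x^k)$ for $1\le k<n$, and put
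$$g=\max\Big\{g_0,\ \sum_{n\ge1}\delta_n\operatorname{dist}(\cdot,C_n)\Big\}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes exactly on $S$. It majorizes $g_0$ and agrees with it at $x^k$ for $k\ge1$. Hence $\partial g_0(x^k)\subset\partial g(x^k)$. □

## 5. A stabilization lemma

Until the end of the proof of Theorem 6.4, $\operatorname{span}(S-S)$ has infinite codimension.

**Lemma 5.1.** *There are unit vectors $\eta_n\rightharpoonup0$ in $E^*$ and vectors $\eta_n^\pm\in E^*$ such that $\|\eta_n^\pm\mp\eta_n\|\to0$ and $\sigma(\eta_n^\pm)\to0$.*

*Proof.* Let $B_E$ be the closed unit ball, $S_1=(S-z)\cap B_E$, and $\pi(\xi)=\sup_{s\in S_1}|\langle s,\xi\rangle|$. Suppose that $\|\xi\|\le C\pi(\xi)$ on $F^\perp$ for some $C$ and some finite dimensional subspace $F\subset E$. By separation, the closed convex set $C(S_1-S_1)+F$ contains $B_E$. This contradicts the assumption on the codimension.

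We can therefore choose unit vectors $\xi_n\in E^*$ and $x_n\in E$ with $\pi(\xi_n)<1/n$, $\langle x_n,\xi_n\rangle=1$, and $\langle x_i,\xi_n\rangle=0$ for $i<n$. The $\xi_n$ are at mutual distance at least $1$. Normalized differences of a weakly convergent subsequence give $\eta_n\rightharpoonup0$ with $\pi(\eta_n)\to0$.

Finally, $S-z$ meets the interior of $B_E$. So the support function of $S_1$ is $\xi\mapsto\inf_{\xi'}\{\sigma(\xi')+\|\xi-\xi'\|\}$. Apply this to $\xi=\pm\eta_n$. □

Applying $J$ and $J^{-1}$ and taking closed spans countably many times, we obtain separable closed subspaces $E_0\ni z$ and $Y\supset\{\eta_n\}$ with $JE_0=Y$. By strict monotonicity of $J$, the space $Y$ separates the points of $E_0$. So weak convergence of bounded sequences in $E_0$ can be tested on a fixed dense sequence $\{v_l\}$ of $Y$.

Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $e_i$ and the coordinatewise order. For $n_1<n_2<\cdots$ write $\Phi y=\sum_iy_i\eta_{n_i}$. By Ramsey's theorem and a diagonal argument, as in [9], we may pass to a subsequence of $\{\eta_n\}$ for which the limits

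$$|y|=\lim\|\Phi y\|,\qquad\widehat G(\xi,y)=\lim G(\xi+\Phi y)\qquad(\xi\in Y,\ y\in c_{00}) \tag{5.1}$$

exist. They are taken as the least $n_i$ involved tends to infinity, uniformly in the later indices.

By (2.2), difference quotients approximate derivatives uniformly. So $X(\xi+\Phi y)$ has a weak limit $\widehat X(\xi,y)$. Also, for fixed $\xi$, the function $\Gamma=\widehat G(\xi,\cdot)$ is differentiable, with

$$\Gamma'(y)d=\lim\langle X(\xi+\Phi y),\Phi d\rangle. \tag{5.2}$$

These limits are uniform for $y$ in bounded finite dimensional sets. They inherit coercivity, uniform continuity and the estimates (2.2), with $|\cdot|$ as the norm on $c_{00}$.

A *spread* of $y$ is a vector obtained from $y$ by inserting zeros. Spreading changes none of $|y|$, $\widehat G(\xi,y)$ and $\widehat X(\xi,y)$.

Replacing $y_i$ by $0$ increases neither $|y|$ nor $\Gamma(y)$. Indeed, by Mazur's lemma, some convex combination of the $\eta_n$, with $n$ in a distant interval $I$, has small norm. Choose $n_{i-1}<I<n_{i+1}$, average over $n_i\in I$, and use convexity. In particular $|y|\ge\max_i|y_i|$. Together with (2.2), this gives

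$$\Gamma'(y)e_i\ \text{has the same sign as}\ y_i, \tag{5.3}$$

where the sign may be zero. Consequently, on bounded sets,

$$\Gamma(y+d)\ge\Gamma(y)+\gamma(|d|)\qquad\text{for }y,d\ge0. \tag{5.4}$$

A *word* is a finite sequence of positive numbers, called its letters, regarded as an element of $c_{00}$. Juxtaposition denotes concatenation. If $|b_1\cdots b_M|\le C$ and all $|b_i|\ge\frac12$, then (5.4) bounds $M$ in terms of $C$. Thus

$$|b_1\cdots b_M|\to\infty\ \text{ as }M\to\infty,\text{ uniformly over words with }|b_i|\ge\tfrac12. \tag{5.5}$$

**Lemma 5.2.** *Let $d$ be a totally bounded pseudometric on the set of words which is continuous on the words of each fixed length. Then there are words $b^0,b^1,\dots$ such that*

(a) *$\frac12\le|b^k|\le2$, and the largest letter of $b^k$ tends to $0$;*

(b) *$b^k=b'cb''$ and $b^{k+1}=b'\tilde cb''$, where the four words depend on $k$, the words $b',b''$ may be empty, and $|c|+|\tilde c|\to0$;*

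(c) *$\sum_kd(b^k,b^{k+1})<\infty$.*

*Proof.* By enlarging $d$, we may assume that $b\mapsto\min\{|b|,3\}$ is $1$-Lipschitz for $d$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For every countable ordinal $\alpha>0$, fix a nondecreasing sequence of ordinals $\alpha_M<\alpha$ with $\sup_M(\alpha_M+1)=\alpha$.

*Step 1: labelled words.* A *labelled word* $W$ is a finite sequence of pairs $(t,\alpha)$, with coefficient $t>0$ and label $\alpha<\omega_1$. If some label is nonzero, take the leftmost pair $(t,\alpha)$ with largest label. The *expansion* $W[M]$ replaces this pair by $M$ copies of $(t/\nu(\alpha,M),\alpha_M)$, where the constants $\nu$ are specified below. An expansion decreases the natural sum of the ordinals $\omega^\alpha$ over all pairs. So every sequence of expansions terminates, and we may use induction on expansions.

If $W$ has $n$ pairs, we define an ultrafilter $\mathcal U_W$ on the set of $n$-tuples of words. The entries of a tuple are its *blocks*, and their concatenation is its *outcome*.

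If all labels are $0$, then $\mathcal U_W$ is principal, and the blocks are the one-letter words given by the coefficients. Otherwise, map $\mathcal U_{W[M]}$ to $n$-tuples by concatenating the $M$ new blocks. A set belongs to $\mathcal U_W$ if it belongs to this image for $\mathcal U$-almost all $M$.

These ultrafilters are consistent:

$(*)$ *If $W'$ is obtained by deleting pairs from $W$, then deleting the corresponding blocks maps $\mathcal U_W$ to $\mathcal U_{W'}$.*

Indeed, if the pair expanded in $W$ is deleted, then $W'$ is obtained by deletion from every $W[M]$. If it is kept, it is also the pair expanded in $W'$, and $W'[M]$ is obtained by deletion from $W[M]$. In both cases induction applies.

Let $|W|$ be the limit along $\mathcal U_W$ of the norm of the outcome. Define $\nu(\alpha,M)$ as this number for the labelled word made of $M$ copies of $(1,\alpha_M)$. This is a recursion on $\alpha$. Using $(*)$ and homogeneity, we get inductively
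$$1\le\nu(\alpha,M)\le M,\qquad |(t,\alpha)|=|(t,\alpha)[M]|=t.$$
Moreover $\nu(\alpha,M)\to\infty$ as $M\to\infty$, by (5.5).

*Step 2: path metrics.* Let $\mathcal B_j$ be the set of words with all letters at most $1/j$. Two of them are *adjacent* if they have the forms $b'cb''$ and $b'\tilde cb''$ with $|c|,|\tilde c|\le2/j$. The cost of a path of adjacent words is the sum of the $d$-distances between consecutive words. Let $d_j$ be the infimum of the costs of the paths joining two words in $\mathcal B_j$, truncated at $1$. Changing letters one at a time shows that words with rational letters are $d_j$-dense. So the completion $Z_j$ of $(\mathcal B_j,d_j)$ is separable.

Call $W$ *$j$-fine* if all its coefficients are at most $1/j$. We claim that its outcome then converges in $Z_j$ along $\mathcal U_W$. If $[W]_j$ denotes the limit and $W$ has a nonzero label, we claim also that

$$[W]_j=\lim_{M\to\mathcal U}[W[M]]_j. \tag{5.6}$$

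The case of zero labels is trivial. Assume the claim for all $W[M]$. The outcome of any $W$ has a limit $\langle W\rangle$ in the compact completion for $d$.

Write $W[M]=W'C_MW''$, where $C_M$ consists of the new pairs. Consider $W'C_MC_{M'}W''$, with outcome $b'c\tilde cb''$. By $(*)$, along its ultrafilter the words $b'cb''$ and $b'\tilde cb''$ have the same limits as the outcomes of $W[M]$ and $W[M']$. Also $|c|$ and $|\tilde c|$ have limits at most $1/j$, so these two words are almost always adjacent. Hence
$$d_j([W[M]]_j,[W[M']]_j)\le d(\langle W[M]\rangle,\langle W[M']\rangle).$$
Since $\langle W[M]\rangle$ converges along $\mathcal U$, so does $[W[M]]_j$. The claim follows from the definition of $\mathcal U_W$.

*Step 3: refinement.* Let $Z_{j,\alpha}$ be the closure of the set of points $[W]_j$, where $W$ is $j$-fine and has all labels at least $\alpha$. A decreasing $\omega_1$-sequence of closed subsets of a separable metric space is eventually constant. So there is $\alpha^*<\omega_1$ with $Z_{j,\alpha^*}=Z_{j,\alpha^*+1}$ for every $j$.

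Let $W$ be $j$-fine with labels at least $\alpha^*$, and let $\delta>0$. We find a $(j+1)$-fine $W'$, with labels at least $\alpha^*$, such that $d_j([W]_j,[W']_j)<\delta$.

First replace $W$, within distance $\delta/2$, by a $j$-fine labelled word whose labels all exceed $\alpha^*$. Then expand as long as some label exceeds $\alpha^*$. At the $i$-th expansion, use (5.6) to choose $M$ so that $\alpha_M\ge\alpha^*$, $\nu(\alpha,M)\ge2$, and the point of $Z_j$ moves by less than $2^{-i-1}\delta$. The process terminates, and every original pair is expanded at least once. So the final coefficients are at most $1/(2j)\le1/(j+1)$.

*Step 4: the path.* Put $\delta_j=2^{-j-4}$ and $W_1=(1,\alpha^*)$. Step 3 gives $j$-fine labelled words $W_j$ with $d_j([W_j]_j,[W_{j+1}]_j)<\delta_j$.

Choose an outcome $w_j\in\mathcal B_j$ within $\delta_j$ of $[W_j]_j$ in $Z_j$ and, for $j>1$, within $\delta_{j-1}$ of $[W_j]_{j-1}$ in $Z_{j-1}$. Require also $\frac34<|w_1|<\frac54$. Then $w_j$ and $w_{j+1}$ are joined in $\mathcal B_j$ by a path of cost less than $3\delta_j$. Running through these paths in succession gives a sequence of total cost less than $\frac14$. It satisfies (a)–(c). □

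**Proposition 5.3.** *After passing to a subsequence of $\{\eta_n\}$, there are $v\in Y$ and words $b^k$ satisfying* (a) *and* (b) *with the following property. For $\Gamma=\widehat G(v,\cdot)$ and $z_k=\widehat X(v,b^k)$,*

$$\Gamma(b^k)\to r>\Gamma(0),\qquad z_k\rightharpoonup0,\qquad\lim_{n\to\infty}\sup_k|\langle z_k,\eta_n\rangle|=0. \tag{5.7}$$

*Proof.* The functions $|\langle\cdot,\eta_n\rangle|$ are continuous on the weakly compact ball $B_E$, uniformly bounded, and pointwise null. So they are weakly null in $C(B_E)$. Mazur's lemma gives finite sets $F_1<F_2<\cdots$ and weights $t_n\ge0$ with
$$\sum_{n\in F_i}t_n=1,\qquad\sum_{n\in F_i}t_n|\langle x,\eta_n\rangle|\le4^{-i}\|x\|\quad(x\in E).$$
Then $B_E$ is totally bounded for the seminorm $\|x\|_0=\sum_i2^i\sum_{n\in F_i}t_n|\langle x,\eta_n\rangle|$.

Write $\bar b=b/\max\{1,|b|/2\}$. For sufficiently small $c_l>0$, the pseudometric
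$$d(b,b')=\sum_lc_l\Big(|\widehat G(v_l,\bar b)-\widehat G(v_l,\bar b')|+\|\widehat X(v_l,\bar b)-\widehat X(v_l,\bar b')\|_0\Big)$$
satisfies the hypotheses of Lemma 5.2. Let $\{b^k\}$ be given by that lemma.

By (c) and equicontinuity, $\widehat G(\cdot,b^k)$ converges pointwise on $Y$ to a continuous convex function $G_\infty\ge G$. Let $v$ minimize $G_\infty$ on $Y$, and put $r=G_\infty(v)$. Then $r>\Gamma(0)$ by (5.4) and (a). For $\xi\in Y$ and small $t>0$, (2.2) yields
$$0\le\frac{G_\infty(v+t\xi)-G_\infty(v)}t\le\liminf_k\langle z_k,\xi\rangle+\|\xi\|\,\omega(t\|\xi\|).$$
Letting $t\to0$, and using both $\xi$ and $-\xi$, we get $z_k\rightharpoonup0$.

Finally, put
$$V_n=\sum_lc_l\sum_k\big|\langle\widehat X(v_l,b^{k+1})-\widehat X(v_l,b^k),\eta_n\rangle\big|.$$
By (c), $\sum_i2^i\sum_{n\in F_i}t_nV_n<\infty$. So $V_n\to0$ along a subsequence. Along it, for every $l$,
$$\sup_k|\langle\widehat X(v_l,b^k),\eta_n\rangle|\le|\langle\widehat X(v_l,b^0),\eta_n\rangle|+V_n/c_l\to0.$$
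By equicontinuity the supremum also tends to $0$ with $v$ in place of $v_l$. Passing to this subsequence does not change $|\cdot|$, $\widehat G$ or $\widehat X$. □

## 6. Failure of strong convergence

Fix $v$, $\Gamma$, $b^k$ and $z_k$ as in Proposition 5.3. We first build a polygon in $c_{00}$ and then transfer it to $E^*$. For polygons in $c_{00}$, conditions (P1)–(P3) are understood with $u_j(y)=\Gamma'(y)a_j$ and $\sigma=0$.

We say that finite dimensional compact sets $\Sigma_m\subset c_{00}$ *follow the words* if there are spreads $\tilde y_m$ of words $b^{k(m)}$, with $k(m)\to\infty$, such that $\max_{y\in\Sigma_m}|y-\tilde y_m|\to0$ and the least index in the supports of $\Sigma_m$ and $\tilde y_m$ tends to infinity.

**Lemma 6.1.** *There are nonnegative vectors $y_m=y_{m-1}-p_m+q_m$ such that*

(i) *$p_m$ is a positive multiple of some $e_i$, and the $i$-th coordinate of $y_l$ vanishes for all $l\ge m$;*

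(ii) *$y_{m-1}-p_m\ge0$, $\ 0\ne q_m\ge0$, and $\Gamma(y_m)<\Gamma(y_{m-1})$;*

(iii) *the squares $\Sigma_m=y_{m-1}-[0,1]p_m+[0,1]q_m$ follow the words.*

*Proof.* Put $r_k=r+2^{-k}$ and choose $\rho_k>0$ with $\Gamma(\rho_kb^k)=r_k$. By (5.4), $\rho_k\to1$. Place the words $\rho_kb^k$ on consecutive disjoint intervals of $\mathbb N$. We describe how to pass from the $k$-th of these vectors, $A$, to the next one, $B$.

Let $A$ have $n$ letters, and let $A_i$ retain the first $i$ of them. Let $B(t)$, $0\le t\le1$, run from $0$ to $B$ by filling the coordinates linearly, one at a time, from right to left.

We choose $0=t_n<t_{n-1}<\dots<t_0=1$ so that the values $\Gamma(A_i+B(t_i))$ decrease strictly from $r_k$ to $r_{k+1}$ as $i$ decreases. This is possible by induction. For $i\ge1$, the function $t\mapsto\Gamma(A_i+B(t))$ is continuous and strictly increasing by (5.4). At $t_{i+1}$ it is below the preceding value, and at $1$ it is above $r_{k+1}$.

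Enumerate the vectors $A_i+B(t_i)$ in this order, for all $k$, as $\{y_m\}$. The vectors $p_m$ and $q_m$ are the corresponding differences of the $A_i$ and of the $B(t_i)$. Then (i) and (ii) hold.

For each $i$ there is $t_i^*$ such that $A_i+B(t_i^*)$ is within $o(1)$ of a spread of $b^k$ or $b^{k+1}$, uniformly in $i$ as $k\to\infty$. To see this, use the notation of (b). If $A_i$ ends in $b''$, add the remaining letters of $b''$. If it ends in $c$, add $b''$. Otherwise add the remaining letters of $b'\tilde cb''$.

Hence $\Gamma(A_i+B(t_i^*))\to r$. The vectors $B(t_i)$ and $B(t_i^*)$ are comparable in the order, so (5.4) gives $|B(t_i)-B(t_i^*)|\to0$. Lastly, $|p_m|\to0$ by (a), and
$$\gamma(|q_m|)\le\Gamma(y_m)-\Gamma(y_{m-1}-p_m)\le\Gamma(y_{m-1})-\Gamma(y_{m-1}-p_m)\to0.$$
This proves (iii). □

**Lemma 6.2.** *For each $m$ there are $\kappa>0$, $N\ge4$, and a polygon $y_{m-1}=\xi_0,\xi_1,\dots,\xi_N=y_m$ in $\Sigma_m$, with marks $\zeta_1,\dots,\zeta_{N-1}$, having the following properties. The $i$-th side is a positive multiple of $a_i=\theta_ip_m-(1-\theta_i)q_m$, where $0<\theta_i\le1$ and $\theta_N=1$. If $\zeta_N=y_m$ and $u_i=\Gamma'(\cdot)a_i$, then for every $1\le i<N$ condition* (P1) *holds, $u_i(\xi_i)=\kappa$, and $u_i<\kappa$ on $\Pi_l$ for $i<l<N$.*

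*Proof.* Drop the index $m$ from $p$ and $q$. Use coordinates $y=y_{m-1}-p+sp+tq$, so that we must go from $(s,t)=(1,0)$ to $(0,1)$. Put
$$P=\Gamma'(\cdot)p,\qquad Q=\Gamma'(\cdot)q,\qquad R=P+Q,\qquad\Delta=\Gamma(y_{m-1})-\Gamma(y_m)>0.$$
By (5.3), $P$ has the sign of $s$, and $Q\ge0$ when $t\ge0$. By convexity and (5.4), $P_0:=P(y_{m-1})\ge\Delta$. Let $C$ bound $|R|$ on the compact planar set $\{\Gamma\le\Gamma(y_{m-1})\}$.

*Step 1: the vertices.* Take $N$ large and $\kappa\in[\Delta/4,P_0]$. Set
$$\theta_0=\frac{Q(y_{m-1})+\kappa}{R(y_{m-1})},\qquad\tau=\frac{1-\theta_0}N,\qquad\theta_i=\theta_0+i\tau.$$
Then $u_i=\theta_iP-(1-\theta_i)Q$, $u_{i+1}=u_i+\tau R$ and $u_0(\xi_0)=\kappa$. Observe that

$$t\ge0\ \text{ and }\ u_i\ge\kappa\quad\Longrightarrow\quad R\ge P\ge\kappa\ \text{ and }\ s>0. \tag{6.1}$$

Inductively, $u_i(\xi_{i-1})\ge\kappa+\tau\kappa$. Move from $\xi_{i-1}$ in the direction $-a_i$ until $u_i=\kappa$, and call the resulting point $\xi_i$. It exists by coercivity. By strict convexity it is unique and depends continuously on $\kappa$. Since $\Gamma$ decreases along the way, $\kappa\le u_i\le\kappa+C/N$ on the $i$-th side.

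Let $(s_N,t_N)$ be the coordinates of $\xi_N$. The multiples of the $a_i$ travelled add up to $1-s_N+t_N$. If $\kappa=P_0$, then $t_N=0$. If $\kappa=\Delta/4$, then $t_N>1$. Otherwise we would have
$$\Gamma(y_{m-1})-2(\kappa+C/N)\le\Gamma(\xi_N)\le\Gamma(\xi_N-s_Np)+s_N\kappa\le\Gamma(y_m)+\kappa,$$
which is false for $N>8C/\Delta$.

So we can fix $\kappa<P_0$ with $t_N=1$. Then $\tau>0$, all sides are nonzero, and the polygon lies in $\Sigma_m$. Prolong the last side, whose direction is $-p$, to $y_m$, and rename this endpoint $\xi_N$.

*Step 2: the marks.* For $i<N$, let $\zeta_i$ be the point of the $i$-th side where $u_i=\kappa+\tau\kappa/2$. The parallelograms lie in $\Sigma_m$, because $s$ and $t$ are monotone along the polygon.

Let $y$ lie on the $i$-th side, $i<N$, and let $y'=y-\rho a_{i+1}\in\Sigma_m$ with $\rho\ge0$. We claim that

$$u_i(y')\le u_i(y)+\tau\kappa/4, \tag{6.2}$$

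provided that $N$ was chosen large enough, independently of $\kappa$.

We may assume $u_i(y')\ge\kappa$. Then $u_{i+1}(y')\ge\kappa$, while $u_{i+1}(y)\le\kappa+2C/N$. Since $\rho\le2$, (2.2) gives
$$2\gamma(|y-y'|)\le\rho\,\big(u_{i+1}(y)-u_{i+1}(y')\big)\le4C/N.$$
So $|R(y)-R(y')|\le\Delta/16\le\kappa/4$ for large $N$. Now (6.2) follows from
$$u_i(y')=u_{i+1}(y')-\tau R(y')\le u_{i+1}(y)-\tau R(y')=u_i(y)+\tau\big(R(y)-R(y')\big).$$

Taking $y=\xi_i$ in (6.2) proves (P1). Also, (6.2) gives $u_l\le\kappa+3\tau\kappa/4$ on $\Pi_l$. If $u_i\ge\kappa$ at a point of $\Pi_l$ with $i<l$, then (6.1) gives $u_l\ge\kappa+\tau\kappa$ there, a contradiction. □

**Lemma 6.3.** *There is a marked polygon in $c_{00}$ which satisfies* (P1)–(P3) *and whose parallelograms follow the words.*

*Proof.* Join the polygons of Lemma 6.2 end to end, and indicate the $m$-th piece by a superscript. On every $\Sigma_l$ with $l>m$ we have $\Gamma'(\cdot)p_m=0$ and $\Gamma'(\cdot)q_m\ge0$, by (5.3). So $u_i^m\le0$ there. Hence (P1)–(P3) hold, each with a positive margin, for every side which is not the last of its piece.

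We repair the last sides in succession. Choose $0<\delta<\delta'$ and make three changes.

1. Move the last mark of the $m$-th piece to $y_m+\delta'p_m$, and its last vertex to $y_m+\delta p_m$.
2. Translate $\xi_1^{m+1}$, $\zeta_2^{m+1}$ and $\xi_2^{m+1}$ by the same negative multiple of $\delta p_m$, chosen so that $\zeta_1^{m+1}$ remains on its side.
3. Translate $\zeta_3^{m+1}$ by the fraction of that vector which keeps it on its side.

The last side of the $m$-th piece is still a positive multiple of $p_m$. The function $P=\Gamma'(\cdot)p_m$ is positive at its new endpoint. On all the parallelograms from $\Pi_1^{m+1}$ onwards, the coordinate carrying $p_m$ is nonpositive, so $P\le0$. This proves (P2) and (P3) for that side.

For fixed $\delta'$, the maximum of $P$ on $[y_m+\delta p_m,\zeta_1^{m+1}]$ tends to $0$ with $\delta$, whereas $P(y_m+\delta'p_m)>0$. So (P1) holds when $\delta$ is small compared with $\delta'$.

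This repair affects only the conditions attached to the finitely many sides of the first $m+1$ pieces. Since $\Gamma'$ is bounded and uniformly continuous on bounded sets, we can take $\delta'$ so small that every condition already established loses at most a fraction $2^{-m-1}$ of its margin. We also let the displacements tend to $0$ as $m\to\infty$. After all the repairs, every margin is still positive, and the parallelograms follow the words. □

**Theorem 6.4.** *Assume* (H). *Let $S\subset E$ be closed and convex, let $z\in S$, and suppose that $\operatorname{span}(S-S)$ has infinite codimension. Let $\lambda_k>0$ and $\sum1/\lambda_k=\infty$. Then there are a Lipschitz convex function $g:E\to\mathbb R$ with $\operatorname{Argmin}g=S$ and a sequence satisfying* (1.2) *such that*
$$x^k\rightharpoonup z\qquad\text{and}\qquad\liminf_k\|x^k-z\|>0.$$

*Proof.* Take the polygon of Lemma 6.3, with sides $a_j=\xi_{j-1}-\xi_j$. Let $\tilde y_l$ be the associated spreads of $b^{k(l)}$, and put $o_l=\max_{\Pi_l}|y-\tilde y_l|$. Let $\{\delta_j\}$ be a positive sequence with sum at most $1$, to be specified.

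*Step 1: the choice of indices.* We choose the indices $n_1<n_2<\cdots$ defining $\Phi$ so that

$$\big|\langle X(v+\Phi y),\Phi a_j\rangle-\Gamma'(y)a_j\big|\le\delta_j\qquad(y\in\Pi_l,\ l\ge j). \tag{6.3}$$

For every $l$ we require:

(R1) $\|\Phi\tilde y_l\|\le3$, $\ |G(v+\Phi\tilde y_l)-\Gamma(\tilde y_l)|\le1/l$, and $\|\Phi(y-\tilde y_l)\|\le o_l+1/l$ on $\Pi_l$;

(R2) $|\langle X(v+\Phi\tilde y_l)-z_{k(l)},\xi\rangle|\le1/l$ for $\xi=v_1,\dots,v_l$, and for $\xi=\eta_{n_i}$ with $i<\min\operatorname{supp}\tilde y_l$.

By (R1), all the points concerned lie in a ball fixed in advance. Let $\omega$ be the modulus of $X$ on it. For each $j$, fix $l(j)\ge j$ such that, for $l>l(j)$, the support of $a_j$ precedes those of $\Pi_l$ and $\tilde y_l$, and
$$\|a_j\|_{\ell^1}\big(\omega(o_l+1/l)+1/l\big)\le\delta_j/2.$$
Put $\bar a_j=\sum_i(a_{j,i}^+\eta_{n_i}^++a_{j,i}^-\eta_{n_i}^-)$, where $a_{j,i}^\pm\ge0$ are the positive and negative parts of the coordinates of $a_j$. For every $j$ we require:

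(R3) (6.3) holds for $j\le l\le l(j)$, and $\sup_k|\langle z_k,\Phi a_j\rangle|\le\delta_j/2$;

(R4) $\sigma(\bar a_j)\le\delta_j$ and $\|\bar a_j-\Phi a_j\|\le\delta_j$.

Attach to each requirement the least index $i$ in the supports of the vectors to which it applies $\Phi$. By Lemma 5.1, (5.1), (5.2), (5.7) and the definition of $\widehat X$, the requirement holds as soon as $n_i$ is large, given $n_1,\dots,n_{i-1}$, whatever the later indices are. Only finitely many requirements are attached to each $i$. So all of them can be met.

For $l>l(j)$ and $y\in\Pi_l$, we have $\Gamma'(y)a_j=0$ by (5.3). Then (6.3) follows from (R1)–(R3). Moreover, (R1), (R2) and (5.7) give

$$X(v+\Phi y'_l)\rightharpoonup0,\qquad G(v+\Phi y'_l)\to r\qquad\text{whenever }y'_l\in\Pi_l. \tag{6.4}$$

*Step 2: the polygon in $E^*$.* Define
$$\bar\xi_j=v+\Phi\xi_j+\sum_{l>j}(\bar a_l-\Phi a_l).$$
The sides of this polygon are the $\bar a_j$. Mark them in the same proportions as the sides $a_j$. Corresponding points $\bar\xi\in\bar\Pi_l$ and $y\in\Pi_l$ satisfy $\|\bar\xi-v-\Phi y\|\le\sum_{i\ge l}\delta_i$.

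By (6.3) and (R4), a sufficiently fast decay of $\{\delta_j\}$ makes the errors
$$\big|\langle X(\bar\xi),\bar a_j\rangle-\Gamma'(y)a_j\big|\quad(l\ge j),$$
as well as $\sigma(\bar a_j)$, smaller than one third of each margin in (P1)–(P3) for $a_j$. The decay needed depends only on the polygon in $c_{00}$ and on the bound and modulus of $X$ on a fixed ball. So it can be imposed before Step 1. The new polygon is then admissible; in particular $\bar a_j\neq0$ by (P3).

By (6.4), Proposition 4.1 applies. It gives $g$ and $\{x^k\}$ with $x^k\rightharpoonup z$ and $D(z,x^k)=G(Jx^k)\to r>0$. Since $D(z,\cdot)$ is continuous and vanishes at $z$, we obtain $\liminf\|x^k-z\|>0$. □

The theorem concerns one starting point, and we do not claim that $g$ is differentiable.

**Corollary 6.5.** *Assume* (H). *Let $S\subset E$ be nonempty, closed and convex, and let $\{\lambda_k\}$ be positive and bounded. The following are equivalent.*

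(i) *$\operatorname{span}(S-S)$ has finite codimension in $E$.*

(ii) *For every family of pseudo-monotone bifunctions with common solution set $S$ which satisfies* (C), *every sequence satisfying* (1.1) *converges strongly.*

(iii) *For every Lipschitz convex $g:E\to\mathbb R$ with $\operatorname{Argmin}g=S$, every sequence satisfying* (1.2) *converges strongly.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). The bifunction $g(y)-g(x)$ is pseudo-monotone and satisfies (C), so (ii) implies (iii). Theorem 6.4 shows that (iii) implies (i). □

## 7. A concrete example

**Example 7.1.** Let $K=E=L^p[0,1]$, $1<p<\infty$, and let $J$ be the duality mapping. Let $T_1,T_2,\dots$ be positive bounded linear operators on $E$, with $T_1$ the identity, and suppose that the system $T_ix\ge c_i$, $i\ge1$, is solvable. Put
$$g_k(x)=\max_{i\le k}\|(c_i-T_ix)^+\|,\qquad f_k(x,y)=g_k(y)-g_k(x).$$
The common solution set $S$ is the solution set of the system. Condition (C) follows by taking $y\in S$.

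The set $S$ has empty interior, so Theorem 4.1 of [14] does not apply. However, $S$ contains a translate of the positive cone, which spans $E$. By Theorem 3.1, every sequence satisfying (1.1) converges strongly to a solution of the system.

In contrast, the order interval $\{x:0\le x\le1\}$ spans $L^\infty[0,1]$. This subspace is dense in $E$ but has infinite codimension. By Theorem 6.4, each point of the interval is the weak, and not the strong, limit of a proximal sequence with $\lambda_k\equiv1$, for some Lipschitz convex function whose set of minimizers is exactly this interval.
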